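# Capacity and Fragility of Large Linear Networks: An Asymptotic Law and the Optimal Architecture

Claude

*Autonomous unpublished manuscript*

**One sentence summary:** In a large stable linear network with bounded wiring cost per node and no input bottleneck, the Shannon capacity equals, to leading order, the total growth rate of the modes that a weak random feedback destabilizes.

## Abstract

Non-normal networks can transmit information well despite readout noise, but their stability is sensitive to changes in wiring. We show that, for large networks, one number measures both properties. Consider a stable linear network of arbitrary topology, with $n$ nodes, bounded total squared weight per node, and unit input power. Define its fragility as the largest sum of unstable growth rates that a feedback of unit Frobenius norm from outputs to inputs can create. We prove that, up to $o(n)$, a random feedback attains this value and the Shannon capacity never exceeds it. If every node receives input, or if packets are sent often enough, capacity and fragility are equal up to $o(n)$. For networks driven and read at every node, this law gives the limiting capacity per node of a directed chain, with a sharp threshold in its directionality. It also gives the largest limiting capacity per node under a weight budget and a stability margin. The optimum is attained by an explicit feedforward network with skip connections, and every simple chain falls strictly short.

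## Introduction

Baggio, Rutten, Hennequin and Zampieri [1] asked how the wiring of a dynamical network determines the information it can carry. In their model, packets excite a stable linear network and are read out in noise. They proved that normal networks have a rate bounded independently of their size, whereas sufficiently directional networks overcome the noise.

Their work leaves three questions open.

1. Which measure of non-normality determines performance for a general topology?
2. Is good communication necessarily paid for in resilience, as they suggested?
3. What is the best architecture? Their numerical optima on ten nodes resembled feedforward chains.

Later work showed that Shannon capacity can be increased by weakening stability or by strengthening non-normality [2], and related an information gain to the numerical abscissa [3]. Trade-offs with robustness have been found for controllability [4] and for memory [5]. To our knowledge, none of these results identifies the capacity of a general large network with a measure of its fragility.

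Two other lines of work are close to ours. In feedback communication, Bode's integral [6] relates achievable rates to the unstable poles of a system designed as part of the code [7, 8]. Our channel has no feedback, and the instability is that of the perturbed medium itself. In random matrix theory, small noise is known to regularize non-normal spectra [9, 10], and perturbed determinants have deterministic equivalents when at most about $n/\ln n$ singular values are small [11, 12]. We borrow the separation of small from large singular values. A key observation here is that stability alone supplies a bound of that order after integration over frequency.

Here, we answer the three questions for the Shannon capacity of the channel of [1], to leading order in $n$ and under a bound on the squared weight per node. Capacity is at most fragility, and the two agree if all nodes receive input or packets are frequent enough. When all nodes are inputs and outputs, we compute the capacity of chains and find an asymptotically optimal network. For the packet-by-packet rate used in [1], we obtain the general upper bound and the exact threshold for the chain.

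## Results

### Modelling framework

#### Communication through networks

As in [1], packets $u_k\in\mathbb R^m$ with average squared norm at most one drive the system

$$
\dot x=Ax+B\sum_k u_k\,\delta(t-kT),\qquad y=Cx .
$$

The receiver sees $y\in\mathbb R^p$ in white Gaussian noise of intensity $\sigma^2$. We call a real triple $(A,B,C)$ *admissible* if all eigenvalues of $A\in\mathbb R^{n\times n}$ have negative real part and

$$
\|A\|_F\le w\sqrt n,\qquad \|B\|\le1,\quad \|C\|\le 1,\qquad m,p\le n .
$$

Here $w$ is a fixed budget. Hubs, arbitrary signs, arbitrarily slow modes and arbitrary sets of input and output nodes are allowed.

#### Information transmission and fragility metrics

Information is measured in nats. Put $F=e^{AT}$ and $\mathcal O=\int_0^Te^{A^\top t}C^\top Ce^{At}dt$. The output in the $k$-th window is equivalent to observing $\mathcal O^{1/2}x(kT^+)$ in noise of covariance $\sigma^2I$ [1, Supplementary Note 2]. Define

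$$
K(\theta)=\sigma^{-2}B^\top(e^{i\theta}I-F)^{-*}\,\mathcal O\,(e^{i\theta}I-F)^{-1}B .
$$

The Shannon capacity per unit time is given by the classical formula for Gaussian channels with memory [13], which we take as its definition:

$$
\mathcal S_T=\sup\left\{\frac1{4\pi T}\int_{-\pi}^{\pi}\ln\det\big(I+K(\theta)\Sigma(\theta)\big)d\theta\ :\ \Sigma(\theta)\succeq0,\ \ \frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\Sigma(\theta)\,d\theta\le1\right\}.\tag{1}
$$

The rate in [1] restricts the receiver to one window at a time:

$$
\mathcal R_T=\frac1{2T}\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma=1}\ln\frac{\det(I+\sigma^{-2}\mathcal O\mathcal W)}{\det\big(I+\sigma^{-2}\mathcal O(\mathcal W-B\Sigma B^\top)\big)},\qquad \mathcal W=\sum_{k\ge0}F^kB\Sigma B^\top (F^\top)^k .\tag{2}
$$

For a square matrix $M$, let

$$
h(M)=\sum_j\max\{\operatorname{Re}\lambda_j(M),0\}
$$

be the total growth rate of its unstable modes. Thus $h(A)=0$. We define the *fragility* of the network as

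$$
\Phi=\max\{h(A+BEC):E\in\mathbb R^{m\times p},\ \|E\|_F\le1\}.
$$

The matrix $E$ adds connections from output nodes to input nodes. Their total squared weight is at most $1$, compared with the network's budget $w^2n$. The usual stability radius records when the first mode becomes unstable, whereas $\Phi$ records how much instability can be created.

### Capacity equals fragility

**Theorem 1.** *Fix $w,\sigma,T>0$. The following hold as $n\to\infty$, uniformly over admissible networks.*

*(a) If $G\in\mathbb R^{m\times p}$ has independent standard Gaussian entries, then*

$$
\mathbb E\,\big|h(A+BGC/n)-\Phi\big|=O\!\left(\frac{n\ln\ln n}{\ln n}\right).
$$

*(b) We have*

$$
\mathcal R_T\le\mathcal S_T\le\Phi+O\!\left(\frac{n\ln\ln n}{\ln n}\right),
$$

*and the same constant works for all $T\ge1$.*

*(c) If $B=I$ or $T\|A\|\le3$, then*

$$
\boxed{\ \mathcal S_T=\Phi+O\!\left(\frac n{\sqrt{\ln n}}\right).\ }
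$$

*The constant input spectrum $\Sigma(\theta)=I/n$ attains this value in (1). When $T\|A\|\le3$, the error improves to $O(n\ln\ln n/\ln n)$.*

A network that carries a positive amount of information per node and unit time is therefore made unstable, at a total rate at least as large to leading order, by random connections of size $1/n$. Under (c), the converse also holds. The noise level, the transmission window and the optimization of the input then have no effect at leading order.

Some condition in (c) is necessary, because a single input node used infrequently is a bottleneck. The error cannot in general be reduced to $o(n/\ln n)$. Both facts are proved in Supplementary Note 4.

### Role of directionality and depth

Many structured networks become normal after a few edges are added. The spectrum of the resulting network, which need not be stable, gives the capacity.

**Theorem 2.** *Fix $w,\sigma,T>0$ and let $(A,I,I)$ be admissible. Suppose $N$ is real and normal, $\|N\|_F\le w\sqrt n$, and $\operatorname{rank}(A-N)\le r$. Then*

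$$
\mathcal S_T=h(N)+O\!\left(\frac n{\sqrt{\ln n}}+\sqrt{nr\ln n}\right).
$$

Consider the chain of [1]. It has $-\gamma$ on the diagonal, $\alpha\beta$ below it and $\beta/\alpha$ above it, where $\alpha\ge1$ and $\gamma>2\beta>0$. (Our $\gamma$ has the opposite sign to that of [1].) Set $b=\beta(\alpha+1/\alpha)$ and

$$
\kappa(b)=\frac1{2\pi}\int_{-\pi}^{\pi}(b\cos\theta-\gamma)_+\,d\theta=
\begin{cases}0,&b\le\gamma,\\[2pt] \dfrac1\pi\left(\sqrt{b^2-\gamma^2}-\gamma\arccos\dfrac\gamma b\right),&b>\gamma.\end{cases}
$$

**Theorem 3.** *Fix $\alpha,\beta,\gamma,\sigma$, take $B=C=I$, and let $n\to\infty$.*

*(a) For each fixed $T$, the chain satisfies $\mathcal S_T/n\to\kappa(b)$.*

*(b) Cut the chain into disjoint pieces of length $\ell$. For fixed $T$, the limit of $\mathcal S_T/n$ is $\kappa(b)$ if $\ell/\ln n\to\infty$, and zero if $\ell/\ln n\to0$.*

*(c) For the uncut chain, $\sup_T\mathcal R_T\le1/(2\sigma^2)$ if $b\le\gamma$, and $\sup_T\mathcal R_T=\Theta(n)$ if $b>\gamma$.*

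The condition $b>\gamma$ is the familiar onset of exponential end-to-end amplification [10, 14]. For the values $\gamma=2.5$ and $\beta=1$ used in [1], the transition occurs at exactly $\alpha=2$.

### The optimal architecture

Fix $0<\gamma<w$. Let $\mathcal A_n$ consist of the real $n\times n$ matrices with $\|A\|_F\le w\sqrt n$ whose eigenvalues have real part at most $-\gamma$. Put

$$
\rho=\sqrt{\frac{w^2+\gamma^2}2},\qquad \theta_0=\frac\pi2\left(1-\frac\gamma\rho\right).
$$

Call $A$ a *simple chain* if it is unitarily similar to a bidiagonal matrix. This includes hidden feedforward chains with unequal weights and decay rates.

**Theorem 4.** *Fix $\sigma,T>0$ and take $B=C=I$. Then*

$$
\lim_{n\to\infty}\ \sup_{A\in\mathcal A_n}\frac{\mathcal S_T}n=\frac{\rho-\gamma}2 .
$$

*The limit is attained by the feedforward networks whose only nonzero entries are*

$$
A_{jj}=-\gamma,\qquad A_{j+k,j}=\frac{4\rho}{\pi}\,\frac{\sin k\theta_0}{k}\quad(1\le k\le\sqrt n).\tag{3}
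$$

*If the supremum is restricted to simple chains, its upper limit is strictly smaller than $(\rho-\gamma)/2$, and is at most $w/\pi$.*

As $\gamma\to0$, the optimum tends to $w/\sqrt8\approx0.354\,w$, while simple chains achieve at most $w/\pi\approx0.318\,w$. The weights in (3) at distances $1,3,5,\dots$ become proportional to $1,-\frac13,\frac15,\dots$. Nearest neighbours then receive a fraction $8/\pi^2\approx81\%$ of the budget, so this network still looks much like a chain.

### Heterogeneous topologies

Theorem 1 also shows that a large departure from normality need not help at leading order. Take $B=C=I$ and $A=-\gamma I+gG'/\sqrt n$, where $G'$ is standard Gaussian and $0<g<\gamma$. Its Henrici departure from normality is of order $\sqrt n$, like that of a directed chain.

The spectral radius of $G'/\sqrt n$ is at most $1+o(1)$ in probability [15]. The matrix $A+G/n$ has the same form as $A$, with $g^2$ replaced by $g^2+1/n$. Both are therefore stable with probability tending to one, and Theorem 1 gives $\mathcal S_T/n\to0$ in probability.

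## Discussion

Under the conditions of Theorem 1(c), the trade-off proposed in [1] is an equality. No choice of topology separates communication performance from fragility at order $n$. The relevant measure of non-normality can be estimated from one eigenvalue computation on a randomly perturbed network.

The theory has limits. Its errors are additive and decay only logarithmically per node, so it does not rank networks whose capacity is $o(n)$. It uses the readout noise and unsaturated linear dynamics of [1]. Noise injected inside the network would be amplified with the signal and needs a different analysis.

Finally, Theorem 4 concerns the Shannon capacity of large networks. It does not contradict the ten-node optimization of $\mathcal R_T$ in [1]. The leading constant of $\sup_T\mathcal R_T$ above the chain's threshold remains open.

## Materials and Methods

**Notation.** Write $L=\ln n$ and $\Delta=n\ln L/L$, and assume $n$ is large. Let $M_s=(M+M^*)/2$, let $\|\cdot\|_1$ be the trace norm, and let $X_+$ be the positive part of a Hermitian matrix. A standard complex Gaussian matrix has independent circular Gaussian entries of variance one.

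**Matrix inequalities.** The Schur form gives $\sum_j|\lambda_j(M)|^2\le\|M\|_F^2$. Together with $\operatorname{tr}X_+=\max_{0\preceq P\preceq I}\operatorname{tr}PX$, it also gives

$$
h(M+E)\le\operatorname{tr}(M_s)_++\|E\|_1,\qquad \|E\|_1\le\sqrt{\operatorname{rank}E}\,\|E\|_F .\tag{4}
$$

For normal $M$, we have $\operatorname{tr}(M_s)_+=h(M)$. Apply Cauchy–Binet and Cauchy–Schwarz to the product of the block row $(I,\,-X/\sqrt s)$ and the block column $(I;\,\sqrt s\,Y)$. This yields

$$
|\det(I-XY)|^2\le\det(I+XX^*/s)\,\det(I+sY^*Y)\qquad(s>0).\tag{5}
$$

We also use the subadditivity of $P\mapsto\ln\det(I+P)$ on positive semidefinite matrices.

**Jensen's formula.** For a polynomial $P$, the mean of $\ln|P|$ on the unit circle is at least $\ln|P(0)|$, and at least the log modulus of the leading coefficient. For a Laurent polynomial, the mean on $|\zeta|=e^y$ is convex in $y$.

**Gaussian matrices.** A real standard Gaussian $n\times n$ matrix satisfies $\mathbb P(\|G\|>3\sqrt n)\le e^{-n/2}$ [16]. If $Z$ is a $k\times k$ standard complex Gaussian matrix, Gram–Schmidt expresses $|\det Z|^2$ as a product of Gamma variables of shapes $j=1,\dots,k$. Their expected logarithms are at least $\ln j-1/j$. Hence

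$$
\mathbb E\ln|\det(Z/\sqrt n)|\ge\tfrac k2(\ln k-2-\ln n)\ge-k\ln(en/k)\qquad(k\le n).\tag{6}
$$

The expression $k\ln(en/k)$ is zero when $k=0$.

## Supplementary Note 1: Instability and information as frequency integrals

Put

$$
g_M(\omega)=\ln\big|\det\big(I-M/(i\omega)\big)\big|,\qquad H(\omega)=C(i\omega I-A)^{-1}B .
$$

The first lemma is a form of Bode's integral [6].

**Lemma 1.** *For real $M$ and $\Omega>0$, with an absolute constant $c$,*

$$
h(M)=\tfrac12\operatorname{tr}M+\frac1{2\pi}\int_{\mathbb R}g_M\,d\omega,\qquad \int_{|\omega|>\Omega}|g_M|\,d\omega\le\frac{c\|M\|_F^2}{\Omega}.\tag{7}
$$

*For stable $A$ and complex $E$,*

$$
h(A+BEC)=\frac1{2\pi}\int_{\mathbb R}\Big(\ln|\det(I-EH)|+\operatorname{Re}\operatorname{tr}EH\Big)d\omega .\tag{8}
$$

*The integrand in (8) is at most $\frac12\|EH\|_F^2$.*

*Proof.* For any complex $M$,

$$
g_M(\omega)+g_M(-\omega)=\sum_j\ln|1+\lambda_j^2/\omega^2|,\qquad \int_0^\infty\ln|1+\lambda^2/\omega^2|\,d\omega=\pi|\operatorname{Re}\lambda| .
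$$

For real $M$, the function $g_M$ is even, and the identity in (7) follows.

The integral of $\big|\ln|1+\lambda^2/\omega^2|\big|$ over $(\Omega,\infty)$ is $O(|\lambda|^2/\Omega)$. This follows by expansion if $|\lambda|\le\Omega/2$. Otherwise, use that the integral over $(0,\infty)$ is $O(|\lambda|)$ by scaling. Summing over eigenvalues proves the tail bound.

For (8), use $\ln|\det(I-EH)|=g_{A+BEC}-g_A$ and pair $\omega$ with $-\omega$. The logarithm contributes $h(A+BEC)-\frac12\operatorname{Re}\operatorname{tr}BEC$. The trace term cancels the correction, since $\int_0^\infty(H(\omega)+H(-\omega))\,d\omega=\pi CB$. The full integrand is $O(\omega^{-2})$ at infinity, so the integral converges absolutely. The upper bound follows from $\ln|1-z|+\operatorname{Re}z\le|z|^2/2$. ∎

By that upper bound, Tonelli's theorem allows us to take expectations inside (8) whenever $\mathbb E\|E\|_F^2<\infty$. If $E$ has mean zero, the trace term then disappears.

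We compare both capacity and fragility with

$$
J(\varepsilon)=\frac1{4\pi}\int_{\mathbb R}\ln\det(I+\varepsilon^2H^*H)\,d\omega,\qquad J_*=J(n^{-1/2}).
$$

This is the information rate for a continuous white input with signal-to-noise ratio $\varepsilon^2$. The next identity is not needed later, but shows the mechanism exactly at every network size. It adapts a device of Haagerup and Schultz [17].

**Proposition 1.** *Let $A$ be stable, and let $Z_1\in\mathbb C^{m\times m}$ and $Z_2\in\mathbb C^{m\times p}$ be independent standard complex Gaussian matrices. Then*

$$
J(\varepsilon)=\mathbb E\,h(A+\varepsilon BZ_1^{-1}Z_2C).
$$

*Proof.* Put $E=\varepsilon Z_1^{-1}Z_2$. The matrix $Z_1-\varepsilon Z_2H$ has the law of $Z_1(I+\varepsilon^2H^*H)^{1/2}$. Therefore

$$
\mathbb E\ln|\det(I-EH)|=\tfrac12\ln\det(I+\varepsilon^2H^*H).
$$

Now take expectations in (8). The interchange is valid because the integrand is at most $m\|EH\|^{3/2}$, while $\int\|H\|^{3/2}d\omega<\infty$ and $\mathbb P(\|Z_1^{-1}\|>t)=O(t^{-2})$ for fixed $m$. ∎

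From now on the network is admissible. Let $s_1(\omega)\ge s_2(\omega)\ge\cdots$ be the singular values of $H(\omega)$. For a given $\varepsilon$, define

$$
d(\omega)=\sum_j\frac{\varepsilon^2s_j^2}{1+\varepsilon^2s_j^2},\qquad k(\omega)=\#\{j:\varepsilon s_j>1\}.
$$

Term by term, we have

$$
k+\sum_{j>k}\varepsilon^2s_j^2\le2d,\qquad \tfrac12\ln\det(I+\varepsilon^2H^*H)\le\sum_{j\le k}\ln(\varepsilon s_j)+d .\tag{9}
$$

**Lemma 2 (Few directions are strongly amplified).** *For all $\varepsilon>0$, we have $J(\varepsilon)\le(w+\varepsilon)n/2$. For $\varepsilon\le n^{-1/4}$,*

$$
\varepsilon J'(\varepsilon)=\frac1{2\pi}\int_{\mathbb R}d(\omega)\,d\omega=O(n/L),\qquad \int_{\mathbb R}k\ln(en/k)\,d\omega=O(\Delta).\tag{10}
$$

*In particular, $J(\varepsilon)=J_*+O(\Delta)$ whenever $L^{-1}\le\varepsilon\sqrt n\le L$.*

*Proof.* The singular values of $H$ are at most those of $R=(i\omega I-A)^{-1}$. Set

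$$
\mathcal H=\begin{pmatrix}A&\varepsilon I\\ \varepsilon I&-A^\top\end{pmatrix}.
$$

The block determinant formula gives $\ln\det(I+\varepsilon^2R^*R)=g_{\mathcal H}-2g_A$. By (7) and (4),

$$
2J(\varepsilon)\le h(\mathcal H)+\operatorname{tr}A\le\operatorname{tr}\sqrt{A_s^2+\varepsilon^2I}\le(w+\varepsilon)n .
$$

The function $J$ is nonnegative and convex in $\ln\varepsilon$. Hence $\varepsilon J'(\varepsilon)\ln(1/\varepsilon)\le J(1)$. This proves the first part of (10), and integrating it gives the last assertion.

The matrix $i\omega I-A$ has norm at most $\varepsilon\le1$ on a subspace of dimension $k$. For $|\omega|\ge2$, it follows that $k(|\omega|-1)^2\le\|A\|_F^2$, so $k\le4w^2n/\omega^2$. For every $q>0$,

$$
k\ln(en/k)\le k\ln(1/q)+nq .
$$

Take $q=1/(L(1+\omega^2))$. The second term integrates to $\pi n/L$. For the first term, use $\int k\,d\omega=O(n/L)$ on $|\omega|\le L$, and $k\le4w^2n/\omega^2$ elsewhere. Both regions contribute $O(\Delta)$. ∎

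## Supplementary Note 2: Worst-case and random fragility

**Proposition 2.** *For every real $E$,*

$$
h(A+BEC)\le J_*+O(\Delta)\,(1+\|E\|_F^2).\tag{11}
$$

*If $\operatorname{rank}E\le r$ and $\|E\|_F\le2w\sqrt n$, then*

$$
h(A+BEC)\le J_*+O(\sqrt{nrL}).\tag{12}
$$

*Proof.* Subtract (7) for $A$ from (7) for $A+BEC$. Apply (5) on $|\omega|\le\Omega$ and the tail bound elsewhere. We obtain

$$
h(A+BEC)\le J(\varepsilon)+\frac\Omega{2\pi}\ln\det\!\left(I+\frac{EE^\top}{\varepsilon^2}\right)+O\!\left(\frac{n+\|E\|_F^2}\Omega\right)+\frac{\|E\|_1}2 .
$$

For (11), take $\Omega=L$ and $\varepsilon=L/\sqrt n$, and bound the log determinant by $\|E\|_F^2/\varepsilon^2$.

For (12), we may assume $r\ge1$. Take $\varepsilon=n^{-1/2}$ and $\Omega=\sqrt{n/(rL)}$. The log determinant is at most $r\ln(1+4w^2n^2)$, and $\|E\|_1\le2w\sqrt{nr}$. ∎

**Proposition 3.** *We have $\mathbb E\,h(A+BGC/n)\ge J_*-O(\Delta)$.*

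*Proof.* Pad $B$ and $C$ with zeros, so that $m=p=n$. We first add complex noise and then remove it.

*Step 1: adding complex noise.* Set $\varepsilon=6/\sqrt n$. Let $D$ be $G/n$ conditioned on $\|G\|\le3\sqrt n$. Then $\mathbb ED=0$ and $\|D\|\le\varepsilon/2$. Let $Z$ be an independent standard complex Gaussian matrix, and put $E=D+\varepsilon Z/\sqrt n$.

Fix $\omega$ and $D$, and take a singular value decomposition $H=USV^*$. Then

$$
\det(I-EH)=\det\big(I-(D'+\varepsilon Z'/\sqrt n)S\big),
$$

where $D'=V^*DU$, and $Z'=V^*ZU$ is again standard complex Gaussian. Split these matrices into blocks of sizes $k=k(\omega)$ and $n-k$.

The law of $Z'$ is unchanged if we multiply $Z'_{11}$ by a unit complex number $t$ and all other entries by another unit complex number $t'$. By Jensen's formula in $t'$, deleting those other entries cannot increase the expected log modulus of the determinant. What remains is a polynomial in $t$ of degree at most $k$. Its coefficient of $t^k$ is

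$$
\pm\det(Z'_{11}/\sqrt n)\ \prod_{j\le k}(\varepsilon s_j)\ \det(I-X),\qquad X=D'_{22}S_{22}.
$$

We have $\|X\|\le1/2$, and $\|X\|_F^2\le d/2$ by (9). Since $|\ln(1-z)+z|\le|z|^2$ for $|z|\le1/2$,

$$
\ln|\det(I-X)|\ge-\operatorname{Re}\operatorname{tr}X-d/2 .
$$

Apply Jensen's formula in $t$, and then average over $D$, which removes the trace. Using (6) and (9), we get

$$
\mathbb E\ln|\det(I-EH)|\ge\tfrac12\ln\det(I+\varepsilon^2H^*H)-2d-k\ln(en/k).
$$

By (8) and Lemma 2, $\mathbb E\,h(A+BEC)\ge J_*-O(\Delta)$. Because $h\ge0$ and $J_*=O(n)$, removing the conditioning costs at most $O(ne^{-n/2})$. Therefore

$$
\mathbb E\,h\big(A+B(G+6Z)C/n\big)\ge J_*-O(\Delta).\tag{13}
$$

*Step 2: returning to real noise.* Let $G_1,G_2$ be independent copies of $G$, and define

$$
G_y=G_1\cosh y+iG_2\sinh y,\qquad u(y)=\mathbb E\,h(A+BG_yC/n).
$$

We claim that $u$ is convex. With $W=(G_1+iG_2)/2$, we have $G_y=e^yW+e^{-y}\overline W$. By circular symmetry, this has the law of $\zeta W+\zeta^{-1}\overline W$ for every $|\zeta|=e^y$. For fixed $W$ and $\omega$, the function

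$$
\zeta\longmapsto\det\big(I-(\zeta W+\zeta^{-1}\overline W)H/n\big)
$$

is a Laurent polynomial. The mean of its log modulus on $|\zeta|=e^y$ is convex in $y$. Taking expectations and integrating in (8) proves the claim.

Choose $y_1>0$ with $\sinh^2y_1=18$. Then $G_{y_1}$ has the law of $G+6Z$, so (13) bounds $u(y_1)$ from below. At $y_2=L/2$, we have $\mathbb E\|G_{y_2}/n\|_F^2=\cosh L\le n$. Thus (4) gives $u(y_2)\le(w+1)n$. By convexity and $u(0)\ge0$,

$$
J_*-O(\Delta)\le u(y_1)\le u(0)+\frac{y_1}{y_2}\,u(y_2)=u(0)+O(n/L).\qquad∎
$$

*Proof of Theorem 1(a).* Put $\xi=h(A+BGC/n)-J_*$. Equation (11) gives $\mathbb E\xi_+=O(\Delta)$, and Proposition 3 gives $\mathbb E\xi\ge-O(\Delta)$. Hence

$$
\mathbb E|\xi|=2\mathbb E\xi_+-\mathbb E\xi=O(\Delta).
$$

Apply this conclusion to $(A,B/2,C)$, whose value of $J_*$ differs by $O(\Delta)$ according to Lemma 2. The event $\|G/(2n)\|_F\le1$ has probability at least $3/4$. By Markov's inequality, some realization in this event satisfies $h(A+BGC/(2n))\ge J_*-O(\Delta)$. Together with (11), this proves

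$$
\Phi=J_*+O(\Delta),\tag{14}
$$

and (a) follows. ∎

## Supplementary Note 3: Derivation of the capacity formula

Let

$$
\mathcal I(\tau)=\frac1{4\pi T}\int_{-\pi}^\pi\ln\det(I+\tau K(\theta))\,d\theta .
$$

Since $m\le n$, we have $\mathcal I(1/n)\le\mathcal S_T$. For $j\in\mathbb Z$, put $\omega_j=(\theta+2\pi j)/T$. Direct integration gives

$$
\int_0^Te^{-i\omega_jt}Ce^{At}(I-e^{-i\theta}F)^{-1}B\,dt=H(\omega_j).
$$

Parseval's identity, followed by subadditivity of the log determinant, yields

$$
K(\theta)=\frac1{\sigma^2T}\sum_{j\in\mathbb Z}H(\omega_j)^*H(\omega_j),\qquad \mathcal I(\tau)\le J\!\left(\sqrt{\frac\tau{\sigma^2T}}\right).\tag{15}
$$

*Proof of Theorem 1(b).* Send $\nu$ independent Gaussian packets with the covariance $\Sigma$ that is optimal in (2). By independence, the mutual information between all packets and all windows is at least the sum of the mutual informations between each packet and its own window. Each summand is at least $T\mathcal R_T$, since starting from rest only removes interference. By Szegő's limit theorem, the total divided by $\nu T$ tends to the objective in (1) with $\Sigma(\theta)=\Sigma$. Hence $\mathcal R_T\le\mathcal S_T$.

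For $\tau>0$, the inequality $(I+\tau K)^{-1}K\preceq I/\tau$ gives

$$
\ln\det(I+K\Sigma)\le\ln\det\big(I+K(\tau I+\Sigma)\big)\le\ln\det(I+\tau K)+\frac{\operatorname{tr}\Sigma}\tau .
$$

Take $\tau=\sigma^2TL^2/n$ and use (15):

$$
\mathcal S_T\le J(L/\sqrt n)+\frac n{2\sigma^2T^2L^2}.
$$

Lemma 2 and (14) complete the proof, with a uniform constant for $T\ge1$. ∎

*Proof of Theorem 1(c).* It remains to bound $\mathcal I(1/n)$ from below.

*Case $T\|A\|\le3$.* Keep only $j=0$ in the formula for $K$ in (15), and put $\varepsilon^2=1/(n\sigma^2T)$. This retains the part of $J(\varepsilon)$ with $|\omega|\le\pi/T$. Outside this interval, $\|H(\omega)\|\le(|\omega|-3/T)^{-1}$, so the omitted part is $O(n\varepsilon^2)=O(1)$. Lemma 2 and (14) give $\mathcal I(1/n)\ge\Phi-O(\Delta)$.

*Case $B=I$.* Let $E$ attain $\Phi$, and put

$$
M=A+EC,\qquad Q(t)=\int_0^te^{Mv}EE^\top e^{M^\top v}\,dv .
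$$

The map $x\mapsto(Ce^{At}x)_{0\le t\le T}$ into $L^2$ is $\mathcal O^{1/2}$ followed by a partial isometry. Duhamel's formula therefore gives a matrix $\Gamma$ such that

$$
e^{MT}-F=\int_0^Te^{M(T-t)}ECe^{At}\,dt=\Gamma\mathcal O^{1/2},\qquad \Gamma\Gamma^\top\preceq Q(T).
$$

All eigenvalues of $F$ lie inside the unit circle. By Jensen's formula,

$$
T\Phi=\frac1{2\pi}\int_{-\pi}^\pi\ln\big|\det\big(I-\Gamma\mathcal O^{1/2}(e^{i\theta}I-F)^{-1}\big)\big|\,d\theta .
$$

Applying (5), we find that for every $s>0$,

$$
\Phi\le\mathcal I(s\sigma^2)+\frac1{2T}\ln\det(I+Q(T)/s).\tag{16}
$$

To estimate the last term, set $f(q)=\ln^2(1+nq)$ and $\phi(t)=\operatorname{tr}f(Q(t))$. For $q\ge0$, we have $0\le f'(q)\le n$ and $qf'(q)\le2\sqrt{f(q)}$. Since $\dot Q=MQ+QM^\top+EE^\top$ and $\|M\|_F\le(w+1)\sqrt n$,

$$
\dot\phi=2\operatorname{tr}\big(Qf'(Q)M\big)+\operatorname{tr}\big(f'(Q)EE^\top\big)\le4(w+1)\sqrt{n\phi}+n\le(2w+3)(n+\phi).
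$$

As $\phi(0)=0$, it follows that $\phi(T)=O(n)$.

Choose $s=e^{\sqrt L}/n$. Separating the cases $nq\le e^{\sqrt L/2}$ and $nq>e^{\sqrt L/2}$ gives

$$
\ln(1+q/s)\le e^{-\sqrt L/2}+\frac{2f(q)}{\sqrt L}.
$$

Thus the last term in (16) is $O(n/\sqrt L)$.

Finally, $\mathcal I$ is nonnegative and convex in $\ln\tau$, and $\mathcal I(1)=O(n)$ by (15) and Lemma 2. For large $n$ we have $1/n\le s\sigma^2\le1$, so

$$
\mathcal I(s\sigma^2)\le\mathcal I(1/n)+\frac{\ln(ns\sigma^2)}L\,\mathcal I(1)=\mathcal I(1/n)+O(n/\sqrt L).
$$

Substituting in (16) finishes the proof. ∎

## Supplementary Note 4: Capacity of structured networks

*Proof of Theorem 2.* By (4),

$$
\Phi\le h(N)+\|A-N\|_1+\sqrt n\le h(N)+2w\sqrt{nr}+\sqrt n .
$$

Conversely, (12) with $E=N-A$, together with (14), gives $h(N)\le\Phi+O(\Delta+\sqrt{nrL})$. Apply Theorem 1(c). ∎

*Proof of Theorem 3.* (a) Adding the two corner entries turns the chain into a circulant matrix $N$. Its eigenvalues have real parts $b\cos(2\pi j/n)-\gamma$. Apply Theorem 2 with $r=2$.

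(b) Closing every piece into a ring is a change of rank at most $2n/\ell$. Theorem 2 gives the first limit.

For the second, write $A=\Lambda A_0\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(1,\alpha,\dots,\alpha^{\ell-1})$ on each piece. The matrix $A_0$ is symmetric, with $A_0\preceq-(\gamma-2\beta)I$. Applying (4) to $A_0+\Lambda^{-1}E\Lambda$ gives $\Phi\le\alpha^\ell\sqrt n=o(n)$. The same similarity gives

$$
\|e^{At}\|\le\alpha^\ell e^{-(\gamma-2\beta)t}.\tag{17}
$$

(c) Subadditivity in (2) gives $\mathcal R_T\le\|\mathcal O\|/(2\sigma^2T)$. If $b\le\gamma$, then $A_s\preceq0$, so $\|\mathcal O\|\le T$ and the first assertion follows. For any $b$, the same inequality gives $\mathcal R_T=O(1)$ on $T\le1$. Theorem 1(b) gives $\mathcal R_T=O(n)$ on $T\ge1$.

Now suppose $b>\gamma$. There are constants $\eta,\delta>0$ such that at least $\eta n$ eigenvalues of $N$ have real part at least $\delta$. Put $q=\lfloor\eta n/4\rfloor$. Within the span of the corresponding eigenvectors, the vectors vanishing on the first and last $q$ nodes form a space $V$ of dimension at least $\eta n/2$.

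For $x\in V$, we have $A^jx=N^jx$ for $j\le q$. Both matrices have norm at most $a=\gamma+b$. At time $t=q/(ea)$, every unit vector $x\in V$ therefore satisfies

$$
\|(e^{At}-e^{Nt})x\|\le2\sum_{j>q}\frac{(at)^j}{j!}\le2e^{-q}e^{eat}=2 .
$$

Since $N$ is normal, $\|e^{At}x\|\ge e^{\delta t}-2$. If $T\ge t$, integration over $[t-1,t]$ gives

$$
x^*\mathcal Ox\ge e^{-2a}(e^{\delta t}-2)^2 .
$$

Thus at least $\eta n/2$ eigenvalues of $\mathcal O$ are exponentially large in $n$.

Take $\Sigma=I/n$ in (2). Since $\mathcal W\succeq I/n$, the logarithm of the numerator is at least $cn^2$ for some $c>0$. Choose $T=c'n\ge t$. By (17) with $\ell=n$, a sufficiently large constant $c'$ ensures $\|\mathcal O\|\,\|\mathcal W-I/n\|\le1$. The logarithm of the denominator is then $O(n)$. Hence $\mathcal R_T$ is at least a positive multiple of $n$. ∎

**A condition is needed in Theorem 1(c).** Let $A$ have diagonal $-\gamma$, subdiagonal $b>\gamma$, and no other entries. Take $B=e_1$ and $C=e_n^\top$. The choice $E=1$ produces the eigenvalues $-\gamma+b^{1-1/n}e^{2\pi ij/n}$, so $\Phi\ge(\kappa(b)-o(1))n$.

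On the other hand, (15) gives $K(\theta)=O((b/\gamma)^{2n})$. As $K$ is scalar, $\mathcal S_T\le(n/T)\ln(b/\gamma)+O(1)$. For large fixed $T$, this is smaller than $\Phi$ by an amount of order $n$.

**The error cannot be $o(n/\ln n)$ in general.** Take the chain of Theorem 3 with $b>\gamma$, cut into pieces of length $\ell\sim c_1L$. For a large enough constant $c_1$, Theorem 2 gives $\mathcal S_T\ge\kappa(b)n/2$. By (17),

$$
\mathcal S_T\le\frac{\max_\theta\|K(\theta)\|}{2T}=O(\alpha^{2\ell}/\sigma^2).
$$

The capacity thus falls below $1$ when the noise intensity is raised to a suitable power of $n$. It is convex in $\ln\sigma^{-2}$, being a supremum of convex functions. Consequently, halving the original $\sigma$ raises $\mathcal S_T$ by at least a positive multiple of $n/L$. This change does not affect $\Phi$.

## Supplementary Note 5: Optimal communication architectures

*Proof of Theorem 4.*

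*Upper bound.* Work in a Schur basis of $A\in\mathcal A_n$, and let $P$ be the strictly triangular part. Then $\|P\|_F^2\le n(w^2-\gamma^2)$ and $A_s\preceq Y$, where $Y=-\gamma I+P_s$. We have

$$
\operatorname{tr}Y=-\gamma n,\qquad \|Y\|_F^2=n\gamma^2+\tfrac12\|P\|_F^2\le n\rho^2 .
$$

By (4),

$$
\Phi\le\tfrac12\big(\|Y\|_1+\operatorname{tr}Y\big)+\sqrt n\le\tfrac n2(\rho-\gamma)+\sqrt n .
$$

Theorem 1(b) transfers this bound to $\mathcal S_T$.

*Attainment.* Let $f(\theta)$ equal $\rho$ for $|\theta|<\theta_0$ and $-\rho$ elsewhere on $[-\pi,\pi]$. Its Fourier series is

$$
f(\theta)=-\gamma+\sum_{k\ge1}a_k\cos k\theta,\qquad a_k=\frac{4\rho\sin k\theta_0}{\pi k}.
$$

Parseval's identity gives $\gamma^2+\sum_ka_k^2=2\rho^2-\gamma^2=w^2$. Hence the triangular matrix (3) belongs to $\mathcal A_n$. Its circulant completion $N$ satisfies $\|N\|_F\le w\sqrt n$ and $\operatorname{rank}(A-N)\le\sqrt n$.

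The eigenvalues of $N$ have real parts $f_n(2\pi j/n)$, where $f_n$ is the Fourier sum over $k\le\sqrt n$. Since $\|f_n'\|_\infty=O(\sqrt n)$, the Riemann sum for $(f_n)_+$ has error $O(n^{-1/2})$. Also $f_n\to f$ in $L^2$. Therefore

$$
\frac{h(N)}n\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi f_+\,d\theta=\frac{\rho\theta_0}\pi=\frac{\rho-\gamma}2 .
$$

Theorem 2 gives the same limit for $\mathcal S_T/n$.

*Simple chains.* Work in a basis where $A$ is bidiagonal. Let row $j$ have diagonal entry $\lambda_j$ and off-diagonal entry of modulus $b_j$, with $b_j=0$ if there is none. Then $\sum_jb_j^2\le n(w^2-\gamma^2)$.

Every nonzero minor of a bidiagonal matrix is, up to sign, a single product of entries from distinct rows. Indeed, the associated bipartite graph is a forest, so each submatrix has at most one perfect matching. The product of the $n-k$ largest singular values is the norm of the matrix of minors of order $n-k$. It is therefore at most $\binom nk$ times the largest modulus of such a minor.

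Apply this to $i\omega I-A=H(\omega)^{-1}$, with $\varepsilon=n^{-1/2}$ and $k=k(\omega)$. Multiply by $\varepsilon^k$ and divide by $|\det(i\omega I-A)|$. Since $\varepsilon\le\gamma\le|i\omega-\lambda_j|$, we obtain

$$
\prod_{j\le k}\varepsilon s_j\le\binom nk\prod_{j=1}^n\max\left\{1,\frac{b_j}{|i\omega-\lambda_j|}\right\}.
$$

Shifting $\omega$ and integrating directly gives

$$
\frac1{2\pi}\int_{\mathbb R}\ln^+\frac{b_j}{|i\omega-\lambda_j|}\,d\omega\le\frac1{2\pi}\int_{\mathbb R}\ln^+\frac{b_j}{\sqrt{\omega^2+\gamma^2}}\,d\omega=\kappa(b_j).
$$

As $\ln\binom nk\le k\ln(en/k)$, equations (9), (10) and (14), with Theorem 1(b), yield

$$
\mathcal S_T\le\sum_j\kappa(b_j)+O(\Delta).\tag{18}
$$

The inequalities $\kappa(b)\le b/\pi$ and $\sum_jb_j\le wn$ prove the bound $w/\pi$.

For the strict gap, let $X=b_j\cos\theta-\gamma$, with $j$ and $\theta$ independent and uniform. Then $\mathbb EX=-\gamma$ and $\mathbb EX^2\le\rho^2$. Define

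$$
c_0=\inf_{b\ge0}\frac1{2\pi}\int_{-\pi}^\pi\big(|b\cos\theta-\gamma|-\rho\big)^2d\theta .
$$

The integral is continuous in $b$ and tends to infinity with $b$. It never vanishes, because $\rho>\gamma$ and $|b\cos\theta-\gamma|$ is nonconstant for $b>0$. Hence $c_0>0$. It follows that

$$
2\rho\,\mathbb E|X|=\mathbb EX^2+\rho^2-\mathbb E(|X|-\rho)^2\le2\rho^2-c_0,
$$

and so

$$
\frac1n\sum_j\kappa(b_j)=\frac{\mathbb E|X|-\gamma}2\le\frac{\rho-\gamma}2-\frac{c_0}{4\rho}.
$$

Together with (18), this completes the proof. ∎

## References

1. G. Baggio, V. Rutten, G. Hennequin, S. Zampieri, Efficient communication over complex dynamical networks: The role of matrix non-normality. *Sci. Adv.* **6** (2020); arXiv:1904.02447.
2. G. Baggio, V. Katewa, F. Pasqualetti, S. Zampieri, The Shannon capacity of linear dynamical networks. *European Control Conference* (2019).
3. G. Baggio, S. Zampieri, Non-normality improves information transmission performance of network systems. *IEEE Trans. Control Netw. Syst.* **8** (2021).
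4. F. Pasqualetti, C. Favaretto, S. Zhao, S. Zampieri, Fragility and controllability tradeoff in complex networks. *American Control Conference* (2018).
5. W. Qian, C. Pehlevan, Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697 (2026).
6. J. S. Freudenberg, D. P. Looze, Right half plane poles and zeros and design tradeoffs in feedback systems. *IEEE Trans. Autom. Control* **30** (1985).
7. N. Elia, When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Trans. Autom. Control* **49** (2004).
8. E. Ardestanizadeh, M. Franceschetti, Control-theoretic approach to communication with feedback: Fundamental limits and code design. arXiv:1006.5265 (2010).
9. P. Śniady, Random regularization of Brown spectral measure. *J. Funct. Anal.* **193** (2002).
10. L. N. Trefethen, M. Embree, *Spectra and Pseudospectra* (Princeton Univ. Press, 2005).
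11. A. Basak, E. Paquette, O. Zeitouni, Regularization of non-normal matrices by Gaussian noise: The banded Toeplitz and twisted Toeplitz cases. *Forum Math. Sigma* **7**, e3 (2019).
12. M. Vogel, O. Zeitouni, Deterministic equivalence for noisy perturbations. arXiv:2001.09024 (2020).
13. L. H. Brandenburg, A. D. Wyner, Capacity of the Gaussian channel with memory: The multivariate case. *Bell Syst. Tech. J.* **53** (1974).
14. C. C. Wanjura, M. Brunelli, A. Nunnenkamp, Topological framework for directional amplification in driven-dissipative cavity arrays. *Nat. Commun.* **11** (2020).
15. S. Geman, The spectral radius of large random matrices. *Ann. Probab.* **14** (1986).
16. K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, vol. 1 (North-Holland, 2001).
17. U. Haagerup, H. Schultz, Brown measures of unbounded operators affiliated with a finite von Neumann algebra. *Math. Scand.* **100** (2007).
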